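\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathrm{A}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\Z}{\mathrm{Z}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle#1|}

\begin{document}

\title[Optimal weak multiplicativity for replica constraints]{Optimal weak multiplicativity for Gaussian, stabilizer\\ and other replica constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convex constraint on quantum states is weakly multiplicative if a test which admissible states pass with probability at most $h$ is passed $n$ times in parallel with probability at most $h^{cn}$, for a constant $c>0$. Nilsson recently proved this for separability, with $c=1/2$.

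We prove the same bound for every \emph{replica constraint}: the convex hull of the states whose $t$ copies are sent to a product state by a fixed unitary, applied site by site. No bound on the dimension or the energy is needed. Separable states, mixtures of stabilizer states and mixtures of bosonic Gaussian states are all of this kind. A separate argument covers fermionic Gaussian states, for parity-preserving tests. In each case the support function is exactly multiplicative on tests paired with their complex conjugates. The exponent $1/2$ is optimal for stabilizer states, for fermions, and already for one bosonic mode. We deduce dimension-free concentration and fidelity bounds. For finite-dimensional replica constraints we also obtain a single-letter formula for the regularized maximum fidelity of a mixed state paired with its conjugate.
\end{abstract}

\maketitle

\section{Introduction}

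A quantum resource is often described by convex sets $\cK^{(n)}$ of states on $\mathcal H^{\otimes n}$ which lack it. It is certified by a test $0\leq M\leq\Id$ whose \emph{support function} $h(M)=\sup_{\sigma\in\cK^{(1)}}\Tr(M\sigma)$ is smaller than $1$. When the test is run on $n$ sites, a state in $\cK^{(n)}$ may be entangled across the sites, and this can help. For instance, no Gaussian state has squared overlap above $3\sqrt3/4e$ with a single photon \cite{FM}, while a two-mode squeezed vacuum has squared overlap $1/4>(3\sqrt3/4e)^2$ with a pair of photons. What one may still hope for is \emph{weak multiplicativity} \cite{Montanaro}, namely $h(M^{\otimes n})\leq h(M)^{cn}$ with $c>0$ independent of the test and of the dimension.

Lancien and Winter \cite{LW} derived exponential decay for separable states from a constrained de Finetti reduction, at a rate that deteriorates with the dimension. In \cite[Section~5]{LW} they turned to general convex constraints, and showed that concentration of the support function and exponential decay of the maximum fidelity are essentially equivalent. This leaves the question of which constraints have these properties, and at what rate. The separable case has now been settled. Nilsson proved that the support function becomes multiplicative once a test is paired with its complex conjugate, which gives $c=1/2$ (see \cite[Lemma~2.1 and Appendix~A]{Yang}, and also \cite{Pairing}). Yang \cite{Yang} deduced from it the faithfulness conjecture of \cite{LW} on the conditional entanglement of mutual information.

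Less is known about the other standard constraints. For fermionic Gaussian states, multiplicativity has been established for pure states of four modes \cite{CS,DK,RS}. For pure states of qubits, Bravyi et al.~\cite{BBCCGH} used the normal form of tripartite stabilizer states to show that the conjugate pair decides whether the stabilizer fidelity is multiplicative. The rank-one qubit case of our stabilizer result should be regarded as theirs. We are not aware of an earlier bound with a universal exponent for Gaussian states, of either kind.

Here we identify one property that forces the exponent $1/2$. Bosonic Gaussian states are those whose two copies are left uncorrelated by a balanced beam splitter. Stabilizer states have a similar description, and product states have one with a single copy. We call the convex hull of any family defined in this way a \emph{replica constraint}, and we prove that
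\begin{equation}\label{eq:main}
h(M_1\otimes\cdots\otimes M_n)\leq\prod_{i=1}^n h\big(M_i\otimes\overline{M}_i\big)^{1/2}\leq\prod_{i=1}^n h(M_i)^{1/2}
\end{equation}
for every replica constraint and all tests on separable Hilbert spaces. The unitary defining the constraint is arbitrary, and no normal form or compactness is used. When the constraint and the test are real, it follows that $h(M^{\otimes2n})=h(M^{\otimes2})^n$.

Section~\ref{sec:replica} contains the definition and the examples. In Section~\ref{sec:gluing} we prove \eqref{eq:main}, without assuming the separable case. Fermions do not fit our definition, because of their grading, and in Section~\ref{sec:fermions} we prove \eqref{eq:main} for them directly, for parity-preserving tests. Section~\ref{sec:consequences} treats concentration, maximum fidelities, and the optimality of the exponent.

\section{Replica constraints}\label{sec:replica}

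\subsection{Definitions}

Fix integers $t,s\geq1$. A \emph{system} is a separable Hilbert space $\A$ together with a unitary
\[ R_\A:\A^{\otimes t}\rightarrow\A^{(1)}\otimes\cdots\otimes\A^{(s)}. \]
Systems are composed site by site: $R_{\A\C}=R_\A\otimes R_\C$, with outputs $(\A\C)^{(j)}=\A^{(j)}\otimes\C^{(j)}$. The conjugate system $\overline\A$ carries the unitary $\overline{R}_\A$. If $R_\A$ is real in given bases, we call the constraint \emph{real} and identify $\overline\A$ with $\A$.

A state $\sigma$ on $\A$, pure or mixed, is \emph{free} if there are states $\sigma_j$ on $\A^{(j)}$ such that
\[ R_\A\,\sigma^{\otimes t}R_\A^\dagger=\sigma_1\otimes\cdots\otimes\sigma_s. \]
The \emph{replica constraint} $\cK(\A)$ is the closed convex hull of the free states. Tensor products, marginals and permutations of identical sites preserve freeness. Hence the sets $\cK^{(n)}=\cK(\A^{\otimes n})$ have the stability properties required in \cite[Section~5]{LW}.

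For a bounded operator $M\geq0$ on $\A$, set
\[ h(M)=\sup_{\sigma\text{ free}}\Tr(M\sigma),\qquad g(M)=\sup_{\sigma\text{ free}}\big[\Tr(M\sqrt\sigma M\sqrt\sigma)\big]^{1/2}, \]
with $\sup\emptyset=0$. The Cauchy--Schwarz inequality gives $\Tr(M\sigma)\leq\|\sigma^{1/4}M\sigma^{1/4}\|_2$ and $\Tr(M\sqrt\sigma M\sqrt\sigma)\leq\|M\sqrt\sigma\|_2^2$, so that
\begin{equation}\label{eq:hg}
h(M)\leq g(M)\leq h(M^2)^{1/2}.
\end{equation}
We write $\kket Y\in\A\otimes\overline\A$ for the vectorization of a Hilbert--Schmidt operator $Y$, with $(S\otimes\overline T)\kket Y=\kket{SYT^\dagger}$. If $\sigma$ is free, then $R_\A\sqrt\sigma^{\otimes t}R_\A^\dagger=\bigotimes_j\sqrt{\sigma_j}$, so the pure state $\kket{\sqrt\sigma}$ is free on $\A\overline\A$. Since $\bbra{\sqrt\sigma}M\otimes\overline M\kket{\sqrt\sigma}=\Tr(M\sqrt\sigma M\sqrt\sigma)$, the function $g$ is monotone in $M$, and
\begin{equation}\label{eq:mirror}
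g(M)^2\leq h\big(M\otimes\overline M\big).
\end{equation}

\subsection{Three examples}

With $t=1$ and $R$ the identity, the free states are the $s$-partite product states, and $\cK$ is the set of fully separable states. The next two characterizations are known in various forms (see \cite{Cuesta} for the first, and \cite{GNW,BGJ} for the second). We include the short proofs.

\begin{lemma}\label{lem:bosons}
Let $\A$ consist of finitely many bosonic modes, let $t=s=2$, and let $R$ be the real balanced beam splitter on each mode. Then the free states are exactly the Gaussian states.
\end{lemma}

\begin{proof}
On Weyl operators, $R(W_u\otimes W_v)R^\dagger=W_{(u+v)/\sqrt2}\otimes W_{(u-v)/\sqrt2}$ and $R^2=\Id$. So $\sigma$ is free if and only if its characteristic function $\chi(u)=\Tr(\sigma W_u)$, which is continuous, satisfies
\[ \chi(u+v)\chi(u-v)=\chi(u)^2|\chi(v)|^2. \]
Gaussian functions do. Conversely, the equation gives $|\chi(2u)|=|\chi(u)|^4$. Since $\chi(0)=1$, it follows that $\chi$ has no zero, and hence has a continuous logarithm vanishing at $0$. Its real part satisfies the parallelogram identity, so it is a quadratic form. Its imaginary part satisfies Jensen's equation, so it is linear.
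\end{proof}

By a stabilizer state on $(\mathbf C^d)^{\otimes m}$, $d\geq2$, we mean the normalized projector onto a joint eigenspace of a commuting group of Weyl operators. Such a state is a mixture of pure stabilizer states.

\begin{lemma}\label{lem:stab}
Let $t=s=d+2$, let $J$ be the all-ones $t\times t$ matrix, and let $O=J-\Id$, so that $O^2=\Id$ modulo $d$. Define $R\ket{x}=\ket{Ox}$ for $x\in(\mathbf Z_d^m)^t$. Then the free states are exactly the stabilizer states.
\end{lemma}

\begin{proof}
Write $W_v=X^xZ^z$ for $v=(x,z)$. As $O$ is symmetric and orthogonal, conjugation by $R$ sends $\bigotimes_iW_{v_i}$ to $\bigotimes_iW_{(Ov)_i}$. If $\sigma$ is a stabilizer state associated with a subgroup $\mathcal L\subset\mathbf Z_d^{2m}$, then $R\sigma^{\otimes t}R^\dagger$ is a stabilizer state associated with $O\mathcal L^t=\mathcal L^t$, hence a product state.

Conversely, let $\sigma$ be free, and put $f(v)=|\Tr(\sigma W_v)|$ and $f_j(v)=|\Tr(\sigma_jW_v)|$. Then $\prod_if((Ov)_i)=\prod_jf_j(v_j)$. Taking a single non-zero $v_j$ gives $f_j=f^{t-1}$. Taking $(v,-v,0,\ldots,0)$ then gives $f(v)^2=f(v)^{2(t-1)}$, so $f$ takes only the values $0$ and $1$. The operators $W_v$ with $f(v)=1$ act as scalars on the support of $\sigma$, so they commute and form a group up to phases. Expanding $\sigma$ in the Weyl basis shows that it is the normalized projector onto their joint eigenspace.
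\end{proof}

All three constraints are real. They can also be combined, since the states which are free for both $R$ and $R'$ are those which are free for $R\otimes R'$ on $t+t'$ copies.

\begin{remark}
The stability properties of \cite{LW} do not by themselves imply exponential decay, and neither does invariance under a site-by-site unitary. Take the $n$-qubit states commuting with the total $Z$-spin, and $M=\proj+$. Then $h(M)=1/2$, but $h(M^{\otimes n})=2^{-n}\binom n{\lfloor n/2\rfloor}$. It matters that our definition asks for a \emph{product} output.
\end{remark}

\section{Multiplicativity for replica constraints via gluing}\label{sec:gluing}

The plan is to bound what an arbitrary auxiliary system can contribute to a test. We take a nearly optimal auxiliary system, attach two copies of the tested system to it, and read off its structure from a case of near equality. This doubling strategy goes back to work on Gaussian optimizers \cite{Lieb,GN}. The operators $K_\sigma$ below, and their ordered products, appear in finite dimension in \cite{Yang}. There they are used to pass from Nilsson's theorem to a statement with auxiliary systems. We go in the opposite direction.

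\subsection{Some general facts about conditional square roots}

Let $\mathrm{HS}(\A)$ be the real Hilbert space of self-adjoint Hilbert--Schmidt operators on $\A$. For $Q\in\mathrm{HS}(\A)$ and $Y$ Hilbert--Schmidt on $\A\otimes\C$, let $\Tr_\A(QY)$ be the Hilbert--Schmidt operator on $\C$ defined by
\[ \Tr\big(S\Tr_\A(QY)\big)=\Tr\big((Q\otimes S)Y\big)\quad\text{for all } S\in\mathrm{HS}(\C). \]
It is positive when $Q$ and $Y$ are. If $(e_a)$ is an orthonormal basis of $\mathrm{HS}(\A)$ and $Y_a=\Tr_\A(e_aY)$, then
\begin{equation}\label{eq:parseval}
Y=\sum_ae_a\otimes Y_a\quad\text{and}\quad\Tr_\A(YY^\dagger)=\sum_aY_aY_a^\dagger.
\end{equation}

\begin{lemma}\label{lem:K}
Let $\sigma$ be a state on $\A\otimes\C$, and put $r=\sigma_\C^{1/4}$. For each $Q\in\mathrm{HS}(\A)$ there is a unique bounded self-adjoint operator $K_\sigma(Q)$ on the support of $\sigma_\C$ such that
\[ rK_\sigma(Q)r=\Tr_\A(Q\sqrt\sigma). \]
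The map $K_\sigma$ is linear and positive, and $\|K_\sigma(Q)\|_\infty\leq\|Q\|_2$. The construction is covariant under unitaries $U_\A\otimes U_\C$, and $K_{\sigma\otimes\sigma'}(Q\otimes Q')=K_\sigma(Q)\otimes K_{\sigma'}(Q')$.
\end{lemma}

\begin{proof}
Assume $\|Q\|_2=1$, and let $N=\Tr_\A(Q\sqrt\sigma)$. Completing $Q$ to an orthonormal basis, we get $N^2\leq\sigma_\C$ from \eqref{eq:parseval}. By operator monotonicity of the square root, $-r^2\leq N\leq r^2$. So $(r\xi,r\eta)\mapsto\langle\xi,N\eta\rangle$ is a well-defined Hermitian form of norm at most $1$ on the range of $r$, which is dense in the support of $\sigma_\C$. This gives existence, uniqueness, positivity and the norm bound. The other properties follow from uniqueness.
\end{proof}

\begin{lemma}\label{lem:glue}
In the same setting, let $\A_1,\A_2$ be two copies of $\A$. There is a unique Hilbert--Schmidt operator $L=L_\sigma$ on $\A_1\otimes\A_2\otimes\C$ such that, for all $Q_1,Q_2\in\mathrm{HS}(\A)$,
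\[ \Tr_{\A_1\A_2}\big((Q_1\otimes Q_2)L\big)=rK_\sigma(Q_1)K_\sigma(Q_2)r. \]
Both $LL^\dagger$ and $L^\dagger L$ are states with marginal $\sigma_\C$ on $\C$. If $\A,\C$ are systems and $\sigma$ is free, then these two states are free.
\end{lemma}

In finite dimension, $L=\sigma_{\A_1\C}^{1/2}\sigma_\C^{-1/2}\sigma_{\A_2\C}^{1/2}$, so that $LL^\dagger$ is the output of a Petz recovery map.

\begin{proof}
Put $K_a=K_\sigma(e_a)$. By \eqref{eq:parseval}, $\sum_arK_ar^2K_ar=r^4$. The partial sums of $\sum_aK_ar^2K_a$ are therefore bounded by $r^2$, and they increase to $r^2$. Define $L_{ab}=rK_aK_br$, so that $L_{ab}^\dagger=L_{ba}$. Summing first over $b$ and then over $a$, we get $\sum_{a,b}L_{ab}L_{ab}^\dagger=r^4$. Hence $L=\sum_{a,b}e_a\otimes e_b\otimes L_{ab}$ is Hilbert--Schmidt, and both $LL^\dagger$ and $L^\dagger L$ have marginal $\sigma_\C$. The defining identity extends from the basis by continuity, and it determines $L$.

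By uniqueness, $\sigma\mapsto L_\sigma$ respects tensor products and local unitaries. So if $R_{\A\C}\sigma^{\otimes t}R_{\A\C}^\dagger=\bigotimes_j\sigma_j$, then
\[ R_{\A_1\A_2\C}\,L_\sigma^{\otimes t}R_{\A_1\A_2\C}^\dagger=\bigotimes_jL_{\sigma_j}. \]
Multiplying this identity by its adjoint, on either side, proves the last claim.
\end{proof}

\subsection{An operator inequality}

For positive $T\in\mathrm{HS}(\A)$, define $\ell(T)=\sup\{\Tr(T\sqrt\omega):\omega\text{ free on }\A\}$.

\begin{proposition}\label{prop:key}
For any replica constraint, any free state $\sigma$ on $\A\C$, and any positive $T\in\mathrm{HS}(\A)$,
\[ \Tr_\A(T\sqrt\sigma)\leq\ell(T)\sqrt{\sigma_\C}. \]
\end{proposition}

\begin{proof}
For $T\in\mathrm{HS}(\A)$, let $\lambda(T)$ be the supremum of $\langle u,K_\sigma(T)u\rangle$ over all systems $\C$, all free states $\sigma$ on $\A\C$, and all unit vectors $u$ in the support of $\sigma_\C$. We must show that $\lambda(T)\leq\ell(T)$ when $T\geq0$. The function $\lambda$ is convex, and both functions are $1$-Lipschitz. So it suffices to treat a dense set of positive $T$.

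Let $P_1,P_2,\ldots$ be the projectors onto a dense sequence of unit vectors of $\A$. Their real span is dense in $\mathrm{HS}(\A)$. Given $T_0\geq0$ and $\epsilon>0$, take $T=T_0+\sum_ac_aP_a$, with $c_a$ independent and uniform in $(0,\epsilon2^{-a})$. A convex function of one variable is differentiable outside a countable set. By Fubini's theorem we may therefore fix the $c_a>0$ so that all the derivatives
\[ x_a=\frac{\mathrm d}{\mathrm d\theta}\lambda(T+\theta P_a)\Big|_{\theta=0} \]
exist. Write $\lambda=\lambda(T)$. It is positive because $T$ is injective.

Call a sequence of triples $(\C,\sigma,u)$ \emph{optimizing} if $\langle u,K_\sigma(T)u\rangle\to\lambda$. We suppress the sequence index and $\C$, and a sequence of vectors tends to $0$ if its norms do. Put $\kappa=K_\sigma(T)/\lambda$. Since $0\leq\kappa\leq\Id$, a sequence is optimizing exactly when $(\Id-\kappa)u\to0$. We will repeatedly use the following fact: if $0\leq B'\leq B$ are uniformly bounded and $\langle\xi,B\xi\rangle\to0$, then $B'\xi\to0$.

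\smallskip\noindent\emph{Step 1: all optimizing sequences have the same means.}
For every real $\theta$ we have
\[ \lambda(T+\theta P_a)\geq\langle u,K_\sigma(T)u\rangle+\theta\langle u,K_\sigma(P_a)u\rangle. \]
Along an optimizing sequence, every limit point of $\langle u,K_\sigma(P_a)u\rangle$ is thus a subgradient at $\theta=0$, and so equals $x_a$. Normalizing on subsequences, we deduce that for any bounded sequence of vectors $y$ in the supports,
\begin{equation}\label{eq:means}
(\Id-\kappa)y\to0\quad\Longrightarrow\quad\langle y,(K_\sigma(P_a)-x_a)y\rangle\to0.
\end{equation}

\smallskip\noindent\emph{Step 2: gluing.}
Let $(\sigma,u)$ be optimizing. With $L$ from Lemma~\ref{lem:glue}, put $\tau=LL^\dagger$, $\tau'=L^\dagger L$ and $\sigma'=\Tr_{\A_1}\tau$. These states are free, with marginal $\sigma_\C$ on $\C$. We claim that $(\sigma',u)$ is optimizing, and that for every $a$,
\begin{equation}\label{eq:smooth}
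K_{\sigma'}(P_a)u-\kappa K_\sigma(P_a)u\to0.
\end{equation}

Below, $K_\tau$ and $K_{\tau'}$ refer to the cut $\A_1\A_2{:}\C$. The definition of $\lambda$, with auxiliary system $\A_2\C$, gives $\Tr_{\A_1}(T\sqrt\tau)\leq\lambda\sqrt{\sigma'}$. Hence, for all $Q\geq0$,
\[ D(Q):=\lambda K_{\sigma'}(Q)-K_\tau(T\otimes Q)\geq0. \]
In particular $K_\tau(T\otimes T)\leq\lambda^2\Id$, and the same bound holds for $\tau'$.

The polar decomposition of $L$ shows that $\left(\begin{smallmatrix}\sqrt\tau&L\\L^\dagger&\sqrt{\tau'}\end{smallmatrix}\right)\geq0$. Contracting with $T\otimes Q$ and removing the factors $r$, we obtain, for all $Q\geq0$,
\[ B(Q):=\begin{pmatrix}K_\tau(T\otimes Q)&K_\sigma(T)K_\sigma(Q)\\K_\sigma(Q)K_\sigma(T)&K_{\tau'}(T\otimes Q)\end{pmatrix}\geq0. \]
For $\xi=(u,-u)$ we have
\[ 0\leq\langle\xi,B(T)\xi\rangle\leq2\lambda^2-2\|K_\sigma(T)u\|^2\to0. \]
Since $T\geq c_aP_a$, it follows that $B(Q)\xi\to0$ both for $Q=T$ and for $Q=P_a$. The first component of this statement reads
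\begin{equation}\label{eq:first}
K_\tau(T\otimes Q)u-K_\sigma(T)K_\sigma(Q)u\to0.
\end{equation}
For $Q=T$ it gives $\langle u,K_\tau(T\otimes T)u\rangle\to\lambda^2$. As $K_\tau(T\otimes T)\leq\lambda K_{\sigma'}(T)\leq\lambda^2\Id$, the sequence $(\sigma',u)$ is optimizing and $\langle u,D(T)u\rangle\to0$. Therefore $D(P_a)u\to0$. Adding \eqref{eq:first} with $Q=P_a$ proves \eqref{eq:smooth}.

\smallskip\noindent\emph{Step 3: an approximate joint eigenvector.}
Let $V(\sigma,u)=\sum_a2^{-a}\|K_\sigma(P_a)u\|^2$, and let $v$ be the infimum of its limit points along optimizing sequences. By a diagonal argument, some optimizing sequence has $V(\sigma,u)\to v$. Fix it. By Step~2 and dominated convergence,
\[ \liminf\sum_a2^{-a}\|\kappa K_\sigma(P_a)u\|^2=\liminf V(\sigma',u)\geq v. \]
Since $\kappa$ is a contraction, this forces $\|K_\sigma(P_a)u\|^2-\|\kappa K_\sigma(P_a)u\|^2\to0$ for each $a$. Using $(\Id-\kappa)^2\leq\Id-\kappa^2$, we get $(\Id-\kappa)K_\sigma(P_a)u\to0$.

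Let $w=(K_\sigma(P_a)-x_a)u$. Then \eqref{eq:means} applies to both $y=u+w$ and $y=u-w$, and the difference of the two conclusions is $4\|w\|^2\to0$. By density and the norm bound of Lemma~\ref{lem:K}, there is thus an $X\in\mathrm{HS}(\A)$ such that
\begin{equation}\label{eq:eigen}
K_\sigma(Q)u-\Tr(XQ)u\to0\quad\text{for all }Q\in\mathrm{HS}(\A).
\end{equation}
It satisfies $X\geq0$, $\|X\|_2\leq1$ and $\Tr(XT)=\lambda$.

\smallskip\noindent\emph{Step 4: $X^2$ is proportional to a free state.}
By linearity and density, \eqref{eq:eigen} also holds for $\sigma^{\otimes t}$, $u^{\otimes t}$ and $X^{\otimes t}$. Put $Y=R_\A X^{\otimes t}R_\A^\dagger$ and $u'=R_\C u^{\otimes t}$. Fix an output $j$. Since $\sigma$ is free, we can write $R_{\A\C}\sigma^{\otimes t}R_{\A\C}^\dagger=\alpha\otimes\beta$, with $\alpha$ on output $j$ and $\beta$ on the others. By Lemma~\ref{lem:K},
\[ \big[K_\alpha(Q)\otimes K_\beta(S)-b(Q,S)\big]u'\to0,\quad\text{where } b(Q,S)=\Tr\big(Y(Q\otimes S)\big). \]
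Applying this twice, we get
\[ \big[K_\alpha(Q)K_\alpha(Q')\otimes K_\beta(S)K_\beta(S')-b(Q,S)b(Q',S')\big]u'\to0. \]
Exchange $S$ with $S'$ and subtract. With the bounded sequence $z=(\Id\otimes[K_\beta(S),K_\beta(S')])u'$, the result is
\begin{equation}\label{eq:minor}
\big(K_\alpha(Q)K_\alpha(Q')\otimes\Id\big)z-\big[b(Q,S)b(Q',S')-b(Q,S')b(Q',S)\big]u'\to0.
\end{equation}
For $Q=Q'$ the bracket vanishes, so $(K_\alpha(Q')^2\otimes\Id)z\to0$. By self-adjointness, $(K_\alpha(Q')\otimes\Id)z\to0$. Hence the first term of \eqref{eq:minor} tends to $0$ for every $Q$, and the bracket always vanishes.

The bilinear form $b$ therefore has rank one, which means that $Y$ factorizes between output $j$ and the others. This holds for every $j$, so $Y$ and $Y^2$ are product operators. Thus $\omega=X^2/\|X\|_2^2$ is free, and
\[ \ell(T)\geq\Tr(T\sqrt\omega)=\lambda/\|X\|_2\geq\lambda.\qedhere \]
\end{proof}

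\subsection{Weak and exact multiplicativity of the support function}

\begin{theorem}\label{th:main}
For any replica constraint, and any bounded positive operators $M,N$ on systems $\A,\C$,
\[ g(M\otimes N)=g(M)g(N)\quad\text{and}\quad h\big((M\otimes\overline M)^{\otimes n}\big)=g(M)^{2n}\quad\text{for all }n\geq1. \]
Moreover, any tests $0\leq M_i\leq\Id$ on systems $\A_i$ satisfy \eqref{eq:main}.
\end{theorem}

\begin{proof}
Pairing Proposition~\ref{prop:key} with a positive $S\in\mathrm{HS}(\C)$ gives $\ell(T\otimes S)\leq\ell(T)\ell(S)$, for every replica constraint. We apply this to an enlarged constraint with $s+1$ outputs. Adjoin to $\A$ a copy $\Z$ of the Hilbert space $\overline\A$, use the unitary $R_\A\otimes\Id$, and take $\Z^{\otimes t}$ as the last output. Do the same for $\C$. On an enlarged system, simple or composite, the free states are exactly the products $\sigma\otimes\overline\zeta$, with $\sigma$ free and $\zeta$ arbitrary.

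For trace-class $M\geq0$, let $T_M=\kket{M^{1/2}}\bbra{M^{1/2}}$ on $\A\Z$. Then
\[ \ell(T_M)=\sup_{\sigma,\zeta}\Tr\big(M^{1/2}\sqrt\sigma M^{1/2}\sqrt\zeta\big)=\sup_\sigma\big\|M^{1/2}\sqrt\sigma M^{1/2}\big\|_2=g(M). \]
Since $T_{M\otimes N}=T_M\otimes T_N$, we get $g(M\otimes N)\leq g(M)g(N)$ for trace-class operators. A bounded $M\geq0$ is the strong limit of the operators $M^{1/2}\Pi_kM^{1/2}\leq M$, where $\Pi_k$ are finite-rank projectors increasing to $\Id$. Passing to the limit for each fixed free state extends the inequality to bounded operators. The reverse inequality follows by taking product states.

Now $g(\overline M)=g(M)$, so \eqref{eq:hg} and \eqref{eq:mirror} give
\[ g(M)^{2n}\leq h(M\otimes\overline M)^n\leq h\big((M\otimes\overline M)^{\otimes n}\big)\leq g(M)^{2n}. \]
Finally $h(\bigotimes_iM_i)\leq\prod_ig(M_i)$, and $g(M_i)^2=h(M_i\otimes\overline{M}_i)\leq h(M_i^2)\leq h(M_i)$.
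\end{proof}

\section{Multiplicativity for fermionic Gaussian states via partial transposition}\label{sec:fermions}

In this section a system consists of finitely many fermionic modes, with Majorana operators $\gamma_j$ and ordered monomials $\gamma_J$. The free states are the Gaussian states, and $\cK$, $h$ and $g$ are defined from them as before. States and tests are \emph{even}, that is, they commute with the parity of their system. Complex conjugation is taken in the Fock basis.

We use the following facts from \cite{Bravyi}. An even operator is Gaussian if replacing the $\gamma_j$ by Grassmann variables in its monomial expansion gives a multiple of the exponential of a quadratic form, or if it is a limit of such operators. Limits are not needed when the trace is non-zero. An even operator $X$ is Gaussian if and only if $X\otimes X$ commutes with $\sum_j\gamma_j\otimes\gamma_j$. Consequently, Gaussian operators are closed under products, adjoints and positive square roots. Gaussian states are the positive Gaussian operators of trace one.

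\begin{theorem}\label{th:fermions}
All the conclusions of Theorem~\ref{th:main} hold for fermionic Gaussian states and even positive operators.
\end{theorem}

\begin{proof}
For $Q\geq0$, put $q(Q,X)=\Tr(X^\dagger QXQ)$. Then $g(Q)^2$ is the maximum of $q(Q,X)$ over the compact set of positive Gaussian $X$ with $\|X\|_2=1$. As in \cite[Lemma~2.1]{Yang}, the polar decomposition $X=U|X|$ and the Cauchy--Schwarz inequality give, for any $X$,
\begin{equation}\label{eq:polar}
q(Q,X)=\Tr\big(|X|^{1/2}U^\dagger QU|X|^{1/2}\cdot|X|^{1/2}Q|X|^{1/2}\big)\leq q(Q,|X^\dagger|)^{1/2}q(Q,|X|)^{1/2}.
\end{equation}

Let $\Theta$ be the fermionic partial transposition of \cite{SSR}. It is the linear map with $\Theta(\gamma_I\gamma_J)=i^{|J|}\gamma_I\gamma_J$, for index sets $I$ in $\A$ and $J$ in $\C$. It preserves the trace and the Hilbert--Schmidt inner product. It also preserves Gaussian operators, since it only rescales Grassmann variables.

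On the algebra of $\C$, let $c\mapsto c^{\mathrm r}$ be the linear map reversing each monomial. It is an anti-automorphism commuting with the adjoint, so it preserves positivity. We have $\Theta(c)=c^{\mathrm r}$ for even $c$, and $\Theta(c)=ic^{\mathrm r}$ for odd $c$. Let $M$ on $\A$ and $N$ on $\C$ be even, positive and non-zero, and set $Q=M\otimes N$ and $Q'=M\otimes N^{\mathrm r}$. Checking on monomials gives $\Theta(QXQ)=Q'\Theta(X)Q'$, and hence
\[ q(Q,X)=q(Q',\Theta(X)). \]
Together with \eqref{eq:polar}, this gives $g(Q)\leq g(Q')$. By symmetry $g(Q)=g(Q')$, and in the same way $g(N)=g(N^{\mathrm r})$.

Among all the maximizers for $Q$ and for $Q'$, choose one, $X$, of largest trace. By symmetry, we may assume that it is a maximizer for $Q$. Then \eqref{eq:polar} shows that $|\Theta(X)|$ is a maximizer for $Q'$. Therefore
\[ \|\Theta(X)\|_1\leq\Tr X=\Tr\Theta(X), \]
so $\Theta(X)\geq0$. In particular, $X$ and $\Theta(X)$ are both self-adjoint. The coefficient in $X$ of $\gamma_j\gamma_k$, with $j$ in $\A$ and $k$ in $\C$, is thus both imaginary and real, so it vanishes. Since $X$ is Gaussian with non-zero trace, it is a product of positive Gaussian operators on $\A$ and on $\C$. This proves $g(M\otimes N)=g(M)g(N)$.

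Inequality \eqref{eq:hg} is unchanged, so it remains only to check \eqref{eq:mirror}. On two copies of $\A$, with creation operators $a_j^\dagger$ and $b_j^\dagger$, consider the Gaussian vector
\[ \ket\Omega=\prod_j\big(\Id+ia_j^\dagger b_j^\dagger\big)\ket0=\sum_{|S|\text{ even}}\ket S\ket S+i\sum_{|S|\text{ odd}}\ket S\ket S. \]
For a Gaussian state $\sigma$, the unit vector $(\sqrt\sigma\otimes\Id)\ket\Omega$ is Gaussian. It differs from $\kket{\sqrt\sigma}$ by a phase depending only on the local parity, which commutes with $M\otimes\overline M$. This gives \eqref{eq:mirror}, and we conclude as in Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
A quartic gate $\exp(i\theta\gamma_1\gamma_2\gamma_3\gamma_4)$ is a combination of two Gaussian unitaries, with coefficients of total modulus at most $\sqrt2$. By the triangle inequality, a state prepared from the vacuum by Gaussian unitaries and $k$ quartic gates passes $n$ copies of an even test $M$ with probability at most $2^kh(M)^{n/2}$. This holds with any number of ancillary modes.
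\end{remark}

\section{Concentration, maximum fidelities and optimality}\label{sec:consequences}

\subsection{Dimension-free concentration and fidelity bounds}

Let $M^{(k/n)}$ be the POVM element for passing at least $k$ out of $n$ parallel tests $(M,\Id-M)$. Write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and $F(\rho,\cK)=\sup_{\sigma\in\cK}F(\rho,\sigma)$. Relative entropies, denoted by $D$, are in natural units. The next statement establishes both of the properties compared in \cite[Section~5]{LW}, with no dependence on the dimension. Its first part is deduced as in the separable case \cite[Theorem~7.2]{Yang}.

\begin{corollary}\label{cor:main}
Let $\cK$ be a replica constraint, or the fermionic Gaussian constraint with all states and tests even.
\begin{enumerate}
\item If $0\leq M\leq\Id$ and $h(M)\leq p<k/n\leq1$, then
\[ h\big(M^{(k/n)}\big)\leq\exp\Big(-\frac n2D(k/n\,\|\,p)\Big)\leq\exp\big(-n(k/n-p)^2\big), \]
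where $D(\cdot\|\cdot)$ is here the binary relative entropy.
\item For all states $\rho_1,\ldots,\rho_n$,
\[ F(\rho_1\otimes\cdots\otimes\rho_n,\cK)\leq\prod_{i=1}^nF(\rho_i,\cK)^{1/2}. \]
\item If $\frac12\|\rho-\sigma\|_1\geq\epsilon$ for all $\sigma\in\cK^{(1)}$, then $D(\rho^{\otimes n}\|\sigma)\geq n\epsilon^2/2$ for all $\sigma\in\cK^{(n)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $z\geq1$, let $N=\Id+(z-1)M$. Then $M^{(k/n)}\leq z^{-k}N^{\otimes n}$ and $N^2\leq\Id+(z^2-1)M$. By multiplicativity of $g$ and \eqref{eq:hg},
\[ h\big(M^{(k/n)}\big)\leq z^{-k}\big(1+(z^2-1)p\big)^{n/2}. \]
Optimizing over $z$, and then using Pinsker's inequality, gives (1).

For (2), we use Alberti's formula \cite{Alberti}:
\[ F(\rho,\sigma)=\inf_N\big[\Tr(\rho N^{-1})\Tr(\sigma N)\big]^{1/2}=\inf_N\tfrac12\big[\Tr(\rho N^{-1})+\Tr(\sigma N)\big], \]
where $N$ ranges over bounded invertible positive operators. For even states, $N$ may be taken even. Restricting to $\delta\Id\leq N\leq\delta^{-1}\Id$ raises the last infimum by at most $\delta$, as one sees by truncating the spectrum of $N$. This restricted set is weak-$*$ compact, and $N\mapsto\Tr(\rho N^{-1})$ is convex and weak-$*$ lower semicontinuous on it. By Sion's minimax theorem, there are therefore operators $N_i$ such that
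\[ \big[\Tr(\rho_iN_i^{-1})\,h(N_i)\big]^{1/2}\leq\tfrac12\big[\Tr(\rho_iN_i^{-1})+h(N_i)\big]\leq F(\rho_i,\cK)+\delta. \]
Now apply Alberti's formula with $\bigotimes_iN_i^{1/2}$. By multiplicativity of $g$, \eqref{eq:hg} and Jensen's inequality,
\[ F\Big(\bigotimes_i\rho_i,\cK\Big)^2\leq\prod_i\Tr\big(\rho_iN_i^{-1/2}\big)\,g\big(N_i^{1/2}\big)\leq\prod_i\big(F(\rho_i,\cK)+\delta\big). \]
Letting $\delta\to0$ proves (2).

Part (3) follows from (2), since $D\geq-2\ln F$ and $F(\rho,\cK)\leq(1-\epsilon^2)^{1/2}$.
\end{proof}

\subsection{The regularized maximum fidelity of a conjugate pair}

For pure states, Theorem~\ref{th:main} already determines this quantity. For mixed states in finite dimension, permutation symmetry determines it up to a polynomial factor. In the separable case, this gives an exact answer, for real states, to the question on maximum fidelities at the end of \cite[Section~5]{LW}.

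\begin{theorem}\label{th:fidelity}
Let $\cK$ be a replica constraint, and let $\rho$ be a state on a system $\A$ of finite dimension $d$. Define
\[ \varphi(\rho)=\min_M\,\Tr(\rho M^{-1})\,g(M), \]
where $M$ ranges over the positive operators with the same support as $\rho$, and is inverted on that support. Then, for all $n\geq1$,
\[ (n+1)^{-d^2}\varphi(\rho)^n\leq F\big((\rho\otimes\overline\rho)^{\otimes n},\cK\big)\leq\varphi(\rho)^n. \]
In particular, if the constraint and $\rho$ are real, then $F(\rho^{\otimes n},\cK)^{2/n}\to\varphi(\rho)$.
\end{theorem}

\begin{proof}
The maximally mixed state is free, so $g(M)\geq\|M\|_2/\sqrt d$. The objective is homogeneous of degree zero, and so the minimum is attained. Fix a minimizer with $g(M)=1$, and write $\varphi=\Tr(\rho M^{-1})$. The upper bound follows from Theorem~\ref{th:main} and Alberti's formula, applied on the support.

Let $P$ be the support projector of $\rho$. Call $X=P\sqrt\sigma P$ \emph{active} if $\sigma$ is free and $\Tr(MXMX)=1$. The active operators form a compact set. For a Hermitian direction $H=PHP$, the one-sided derivative of $g$ at $M$ is the maximum of $\Tr(HXMX)$ over active $X$. By minimality of $M$, it is at least $\Tr(HM^{-1}\rho M^{-1})/\varphi$. By the separation theorem, there is therefore a convex combination of active operators $X_z=P\sqrt{\sigma_z}P$ with
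\[ \sum_zp_zX_zMX_z=M^{-1}\rho M^{-1}/\varphi. \]
Put $\Sigma=\sum_zp_z\kket{\sqrt{\sigma_z}}\bbra{\sqrt{\sigma_z}}$, which lies in $\cK(\A\overline\A)$, and $S=M^{1/2}\otimes\overline M^{1/2}$. Then $\omega=S\Sigma S$ is a state with marginals $\eta=M^{-1/2}\rho M^{-1/2}/\varphi$ and $\overline\eta$. Moreover, $\rho\otimes\overline\rho=\varphi^2S(\eta\otimes\overline\eta)S$.

Let $\mathcal T$ be the average over permutations of the $n$ copies of $\A$, the copies of $\overline\A$ being left in place. It preserves $\cK$, and it commutes with conjugation by $S^{\otimes n}$. Put $\omega_n=\mathcal T(\omega^{\otimes n})$. From the identity $F(S\alpha S,\beta)=F(\alpha,S\beta S)$ we get
\[ F\big((\rho\otimes\overline\rho)^{\otimes n},\mathcal T(\Sigma^{\otimes n})\big)=\varphi^nF\big(\eta^{\otimes n}\otimes\overline\eta^{\otimes n},\omega_n\big)\geq\varphi^n\exp\Big(-\tfrac12I\big(\A^n{:}\overline\A^n\big)_{\omega_n}\Big). \]
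The last step uses $D\geq-2\ln F$, and the fact that $\omega_n$ has marginals $\eta^{\otimes n}$ and $\overline\eta^{\otimes n}$.

In the Schur--Weyl decomposition $\A^{\otimes n}=\bigoplus_\mu V_\mu\otimes[\mu]$, the state $\omega_n$ is block diagonal and maximally mixed on each permutation module $[\mu]$. It is thus obtained by a local channel from a state in which $\A^{\otimes n}$ is replaced by $\bigoplus_\mu V_\mu$. That space has dimension at most $(n+1)^{d^2}$. Hence the mutual information is at most $2d^2\ln(n+1)$, which proves the lower bound. For the last claim, odd powers are handled by monotonicity of the fidelity under partial trace.
\end{proof}

\subsection{Optimality of the exponent}

Random states paired with their conjugates are the usual source of non-multiplicativity \cite{HW,BBCCGH}. They show that our exponent cannot be improved.

\begin{proposition}\label{prop:optimal}
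Consider stabilizer states of a fixed local dimension, fermionic Gaussian states, or bosonic Gaussian states with one mode per site. For every $c>1/2$ there is a test $M$, even in the fermionic case, such that $h(M^{\otimes2n})>h(M)^{2cn}$ for all $n\geq1$.
\end{proposition}

\begin{proof}
Let $E$ be, respectively, the space of $m$ qudits, the even subspace of $m$ fermionic modes, or the span of the first $m$ Fock states. Let $N=\dim E$. In each case free states are mixtures of pure free states. Let $W_k$ be the span of the vectors $v^{\otimes k}$, where $v$ is the projection onto $E$ of a free unit vector.

We claim that $\dim W_k\leq e^k$ for some $k=O(\ln^3N)$. For qudits, there are only $e^{O(m^2)}$ pure stabilizer states. For fermions, the even Gaussian vectors are limits of multiples of $\exp(\sum_{j<l}z_{jl}a_j^\dagger a_l^\dagger)\ket0$. This is a polynomial of degree at most $m$ in at most $m^2$ variables, so $\dim W_k\leq(km+1)^{m^2}$. For one bosonic mode, the Gaussian vectors are multiples of $\exp(za^{\dagger2}+wa^\dagger)\ket0$, so $\dim W_k\leq(km+1)^2$. The claim follows.

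For $\psi$ uniform on the unit sphere of $E$,
\[ \mathbf E\,h(\proj\psi)^k\leq\mathbf E\,\big\langle\psi^{\otimes k},P_{W_k}\psi^{\otimes k}\big\rangle=\frac{\dim W_k}{\binom{N+k-1}k}\leq\Big(\frac{ek}N\Big)^k. \]
So some $\psi$ has $h(\proj\psi)\leq ek/N$. The real test $M=\frac12(\proj\psi+\proj{\overline\psi})$ satisfies the same bound.

On the other hand, there is a free state $\sigma$ which leaves $E$ invariant and has all its eigenvalues on $E$ at least $1/(6N)$. Take the maximally mixed state in the first two cases, and the thermal state of mean photon number $m$ in the third. Then $g(M)\geq\frac12\langle\psi,\sqrt\sigma\psi\rangle\geq(24N)^{-1/2}$. Hence $h(M^{\otimes2n})=g(M)^{2n}\geq(24N)^{-n}$, and this exceeds $(ek/N)^{2cn}$ once $N$ is large.
\end{proof}

\section{Conclusion and outlook}

The two-copy law for separable states holds whenever the free states are recognized by the fact that a site-by-site unitary turns their copies into a product state. It also holds for fermionic Gaussian states with even tests. For all these constraints, entanglement between sites can at most halve the exponent of a repeated test, or of the maximum fidelity. In the bosonic case this needs no photon-number cutoff and no energy test.

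Steps 1--3 of Proposition~\ref{prop:key} use only that free states are closed under marginals and under the gluing of Lemma~\ref{lem:glue}. It would be interesting to know which other families with these two properties also satisfy the conclusion of Step~4.

Our exact formulas concern conjugate pairs. For a complex test on its own, we only place the regularized support function between $h(M)$ and $g(M)$. We also do not determine the regularized relative entropy, nor the regularized stabilizer or Gaussian extent.

\end{document}
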